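# On exact simulation of the maximum of Brownian motion over an arbitrary set of times

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $S$ be a nonempty closed subset of $[0,1]$, and assume that the nearest points of $S$ on either side of a given time can be found at unit cost. We develop an exact generator for the maximum over $S$ of Brownian motion or of a Brownian bridge. In the real-number RAM model, every moment of its running time is bounded uniformly over all sets $S$ and all endpoints. The location of the maximum is harder: for Brownian motion on sets of at most $n$ points, its worst-case expected complexity is $\Theta(\log n)$. The upper bound rests on an identity valid for every $n$-point set: if $D$ is the number of gaps of $S$ in which Brownian motion reaches its maximum over $S$, then $\mathbb E\{2^D\}=n$.

KEYWORDS AND PHRASES. Random variate generation. Brownian bridge. Brownian meander. Discrete monitoring. Expected time analysis. Query lower bounds.

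AMS MATHEMATICS SUBJECT CLASSIFICATION: Primary 65C10. Secondary 60J65, 65C05, 68Q17.

## Introduction

Devroye (2010) treats two tasks side by side. One is to generate Brownian motion at prescribed times $t_1<\cdots<t_n$, which takes time proportional to $n$. The other is to generate its maximum over an interval, and the location of that maximum, in expected time bounded over all parameters. In this note we ask for the maximum over the prescribed times, and we regard the set of times as the parameter. Is there still a uniformly fast generator?

The set need not be finite. For a nonempty closed set $S\subseteq[0,1]$, define
$$M(S)=\max_{t\in S}B(t),\qquad M_r(S)=\max_{t\in S}B_r(t),$$
where $B$ is Brownian motion and $B_r$ is the Brownian bridge from $0$ to $r$. Examples include the maximum of a centered Gaussian random walk with unequal variances, the maximum over a Cantor set, and the limit law of the one-sided Kolmogorov-Smirnov statistic for an arbitrary distribution function.

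We work in the RAM model. Real numbers are stored exactly, and arithmetic, comparisons, rounding, elementary functions and uniform random variates each cost one unit. The set is accessed by *neighbor queries*, also at unit cost. The query at $t$ returns
$$t^-=\max(S\cap[0,t]),\qquad t^+=\min(S\cap[t,1]),$$
or reports that one of these does not exist. We obtain three results.

(i) $M_r(S)$ can be generated exactly, with all moments of the running time bounded uniformly over $S$ and $r$ (Theorems 1 and 2). Taking $r$ standard normal gives the same for $(M(S),B(1))$.

(ii) If $S$ has $n$ points, then $M(S)$ and its location can be generated jointly with at most $2+\log_2n$ queries on average. For bridges, the bound is $4+\log_2n$ (Theorem 4). These bounds follow from the identity in the abstract and a companion inequality (Theorem 3).

(iii) On some sets of $n=3^k$ points, generating the location of $M(S)$ requires $\Omega(\log n)$ queries on average. This remains true if any fixed total variation error below one is tolerated (Theorem 5).

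For $S=[0,1]$, the value and the location can both be had in bounded expected time. For general sets, only the value can.

The closest earlier result is due to Calvin (2001), who obtained bounded expected time for the extreme and terminal values on an equally spaced grid. The concave majorant representation (Abramson and Pitman, 2011) gives logarithmic time, but needs exchangeable increments. Beskos, Peluchetti and Roberts (2012) and Grill, Valko and Munos (2018) approximate the path or its maximum to a prescribed accuracy. Chi (2016) generates first passage events of subordinated Brownian motions, and thus works with Brownian motion on certain random sets. We know of no earlier sublinear bound for arbitrary grids, and of no exact generator for the maximum over a general closed set.

Several ingredients are borrowed. The use of a smooth independent component to turn approximations into exact samples appears in Blanchet and Murthy (2018). Our random lattice is the layered multishift coupler of Wilson (2000), and our layers come from auxiliary variables as in Damien, Wakefield and Walker (1999). What we add is a search that exposes such a component at the right scale whatever $S$ may be, and its analysis.

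## Notation

As in Devroye (2010), the letters $N$, $E$ and $U$, with or without primes, stand for independent standard normal, standard exponential and uniform $[0,1]$ random variables. In an algorithm, they are drawn afresh each time a line is executed. Equality in law is written $\stackrel{\mathcal L}{=}$, and $x_+=\max(x,0)$. A *standard bridge* on an interval is a Brownian bridge that vanishes at both ends. The transition density and the first passage density are
$$p_t(y)=\frac{e^{-y^2/(2t)}}{\sqrt{2\pi t}},\qquad h_y(t)=\frac yt\,p_t(y).$$
The maximum of a Brownian bridge of length $\ell$ from $a$ to $b$ is distributed as
$$\frac12\left(a+b+\sqrt{(a-b)^2+2\ell E}\right).\tag{1}$$

## Brownian bridge: Cutting at a level

Suppose that only values above a level $y$ are of interest. We may then discard the path before its first visit to $y$ and after its last one. The lengths of the discarded parts are called *flanks*. The following decomposition is classical. The sampling formulas are checked in the Appendix.

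LEMMA 1. *Let $y>0$.*

*(a) Let $f$ be the first time at which a Brownian bridge from $0$ to $y$ on $[0,\ell]$ visits $y$. Then $f$ has density $h_y(f)p_{\ell-f}(0)/p_\ell(y)$, and*
$$f\stackrel{\mathcal L}{=}H(y,\ell)\stackrel{\rm def}{=}\frac{y^2}{y^2/\ell+N^2}.$$
*Given $f$, the path on $[f,\ell]$ is $y$ plus a standard bridge.*

*(b) On the event that a standard bridge on $[0,\ell]$ exceeds $y$, let $f$ and $\ell-f'$ be its first and last visits to $y$. Then $(f,f')$ has the defective density*
$$h_y(f)\,h_y(f')\,p_{\ell-f-f'}(0)/p_\ell(0),$$
*of total mass $e^{-2y^2/\ell}$. Conditional on that event,*
$$(f,f')\stackrel{\mathcal L}{=}\frac{2y^2}{Q}\,(1+\theta,\,1-\theta),\qquad Q=\frac{4y^2}{\ell}+N^2,\quad \theta=\frac{N'}{\sqrt{Q+N'^2}}.\tag{2}$$
*Given $(f,f')$, the path on $[f,\ell-f']$ is $y$ plus a standard bridge.*

Our generator maintains a finite list $\mathcal I$ of disjoint open intervals, each of which meets $S$. These intervals carry independent standard bridges that have not yet been generated. Writing $W$ for these bridges, we define the *remainder*
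$$Z=\sup\left(\{0\}\cup\left\{W(t):t\in S\cap\textstyle\bigcup\mathcal I\right\}\right).$$

The *center* of an interval $(u,v)$ is a point $s\in S$ nearest to $(u+v)/2$. Its *scale* is the standard deviation of $W(s)$,
$$\sigma=\sqrt{\frac{(s-u)(v-s)}{v-u}}.$$
To *insert* an interval, we make one query at its midpoint. This either finds the center and scale, or shows that the interval misses $S$, in which case it is dropped. There are two operations on the list.

```
Procedure RAISE(y)
For each (u,v) in the list at the time of the call:
    Remove (u,v), and set m ← √((v−u)E/2)
    If m > y then generate (f,f′) by (2) with ℓ = v−u
                  insert (u+f, v−f′)

Procedure PROBE
Remove an interval (u,v) of largest scale σ. Let s be its center.
Y ← σN
f ← H(|Y|, s−u)
f′ ← H(|Y|, v−s)
If Y < 0 then insert (u, s−f) and (s+f′, v)
         else RAISE(Y)
              insert (u+f, s) and (s, v−f′)
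Return Y
```

Both procedures can be viewed as partial observations of $W$. In RAISE, $m$ is the maximum of $W$ on $(u,v)$, by (1). When $m>y$, we retain only this fact and forget the value of $m$. The bridge is then cut at level $y$, and heights are measured from that level.

In PROBE, $Y=W(s)$. If $Y<0$, we delete the negative excursion that contains $s$, by applying Lemma 1(a) outward from $s$. If $Y>0$, then a point of $S$ has height $Y$, and we cut every bridge at that level.

By Lemma 1 and the Markov property, the new list again carries independent standard bridges, given all observations so far. The remainder changes as follows:
$$\text{RAISE}(y):\ Z\mapsto(Z-y)_+,\qquad\quad \text{PROBE}:\ Z\mapsto Z-Y_+.\tag{3}$$
Given the past, each probe is positive with probability $1/2$.

## Maximum over a set: The algorithm

Repeated probing approaches the maximum, but need not reach it. To halt, we use the first positive probe $Y$. Given suitable side information, $Y$ is uniform on a known interval of some width $w$, and is independent of the new remainder. Adding such a uniform variable has the same effect as rounding up to a randomly shifted lattice of span $w$. We therefore need only find the lattice cell that contains the remainder.

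```
Algorithm SETMAX
0. u ← min S, v ← max S. Generate (a,b) = (B_r(u), B_r(v)).
   z ← max(a,b). If u = v then return z.
   f ← H(|a−b|, v−u)        [f = 0 if a = b]
   Into an empty list, insert (u+f, v) if a ≤ b, and (u, v−f) otherwise.

1. Repeat If the list is empty then return z
          Y ← PROBE
   Until Y > 0

2. Let f_1,...,f_ν be all flanks generated during the last probe,
       including those generated in its call of RAISE.
   Let m* be the largest m ≤ Y generated in that call (0 if none).
   A ← 1/f_1 + ... + 1/f_ν
   y_1 ← max(m*, Y·U^(1/ν)),  y_2 ← √(Y² + 2E/A),  w ← y_2 − y_1

3. ζ ← wU′. RAISE(ζ).
   While the list is not empty:
       X ← PROBE
       If X > 0 then X′ ← w⌈X/w⌉, RAISE(X′−X), ζ ← ζ + X′
   Return z + y_1 + ζ
```

In step 2, flanks are counted even if the interval that remains misses $S$.

THEOREM 1. *For every nonempty closed $S\subseteq[0,1]$ and every $r\in\mathbb R$,* SETMAX *halts with probability one, and its output is distributed as $M_r(S)$.*

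PROOF. Halting follows from Theorem 2 below, whose proof does not use the present one. We realize all list operations as observations of one path $B_r$.

Step 0 discards a part of the path that does not exceed $z$, and $z$ is attained on $S$. Thus $M_r(S)=z+Z$. By (3), negative probes preserve this identity. In particular, a value returned in step 1 equals $M_r(S)$.

Otherwise, condition on the history before the last probe of step 1, and on that probe being positive. If $Z'$ is the remainder after the probe, then
$$M_r(S)=z+Y+Z'.\tag{4}$$
Let $\mathcal G$ record which of the other intervals exceeded $Y$, the maxima of those that did not, and all flanks generated during the probe. We find the law of $Y$ given $\mathcal G$ by collecting the factors of the joint density that depend on $y$.

The density of $Y$ is proportional to $p_{s-u}(y)p_{v-s}(y)$ on $y>0$. This cancels the two denominators from Lemma 1(a), so the probed interval contributes $h_y(f)h_y(f')$. By Lemma 1(b), every other interval that exceeds $y$ contributes a factor of the same form. An interval with maximum $m\le y$ contributes only $\mathbb 1_{[m\le y]}$. Hence, given $\mathcal G$, the density of $Y$ is proportional to
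$$y^\nu e^{-Ay^2/2}\,\mathbb 1_{[y\ge m^*]}.\tag{5}$$

Put $y_0=YU^{1/\nu}$. Given $\mathcal G$ and $Y=y$, the pair $(y_0,y_2)$ has density
$$\nu y_0^{\nu-1}y^{-\nu}\times Ay_2e^{-A(y_2^2-y^2)/2},\qquad 0<y_0<y<y_2.$$
The product of this density and (5) depends on $y$ only through the constraints. So, given $(\mathcal G,y_0,y_2)$, $Y$ is uniform on $(y_1,y_2)$.

The new list is determined by $\mathcal G$, and it carries independent standard bridges given $(\mathcal G,Y,y_0,y_2)$. Therefore $Y$ and $Z'$ are independent given $(\mathcal G,y_0,y_2)$.

Let $\zeta^*$ be the smallest point of the lattice $w(U'+\mathbb Z)$ that is at least $Z'$. We claim that whenever the condition of the while loop is tested,
$$\zeta\text{ is a lattice point},\qquad \zeta\le\zeta^*,\qquad Z=(Z'-\zeta)_+.$$
This holds initially because $Z'\ge0$. A positive probe $X$ shows that $Z'\ge\zeta+X$, and thus that $\zeta^*\ge\zeta+X'$. The claim now follows from (3). When the list is empty, we have $Z'\le\zeta$, and so $\zeta=\zeta^*$.

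Finally, given $(\mathcal G,y_0,y_2,Z')$, the difference $\zeta^*-Z'$ is uniform on $[0,w)$, and so is $Y-y_1$. The output $z+y_1+\zeta^*$ thus has the same conditional law as (4). $\square$

## Maximum over a set: Running time

We need two estimates, both proved in the Appendix. The first compares the remainder with the size of the next probe. The second shows that the lattice is rarely very fine.

LEMMA 2. *If a nonempty list has at most $k$ intervals and largest scale $\sigma$, then*
$$\mathbb E\{Z\}\le\sigma\sqrt{8\log(2ek)}.$$

LEMMA 3. *Suppose that such a list is probed in step 1. Conditional on the probe being positive,*
$$\mathbb P\{w<\eta^2\sigma\}\le6k\eta,\qquad 0<\eta\le1.$$

THEOREM 2. *Let $T$ be the number of probes made by* SETMAX. *For every nonempty closed $S\subseteq[0,1]$, every $r$, and every integer $j\ge1$,*
$$\mathbb P\{T>3j\}\le17j\exp\left(-\frac{j}{24\sqrt{\log(4ej)}}\right).$$
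*The running time, queries included, is $O((1+T)^2)$. Each of its moments is therefore bounded uniformly over $S$ and $r$.*

PROOF. After $i$ probes, the list has at most $i+1$ intervals. Each operation takes time linear in the size of the list, which gives the bound on the running time.

Step 1 makes more than $j$ probes with probability at most $2^{-j}$. If it returns a value after at most $j$ probes, then $T\le j$. Assume therefore that it ends with a positive probe among the first $j$. Condition on the history before that probe and on its sign, and let $\sigma$ be its scale.

Let $Z_i$ be the remainder after $i$ iterations of the while loop, with $Z_i=0$ once the loop has ended. The remainder never increases, and the sign on which we condition has probability $1/2$. Thus, by Lemma 2,
$$\mathbb E\{Z_0\}\le2\sigma\sqrt{8\log(2ej)}\le8j\sigma.$$

Before each of the first $j$ iterations, the list has at most $2j$ intervals. Let $\mathcal F_i$ be the history after $i<j$ iterations, and let $\sigma_i$ be the largest scale at that time. If the list is nonempty, then by Lemma 2 the next probe $X$ satisfies
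$$\mathbb E\{X_+\mid\mathcal F_i\}=\frac{\sigma_i}{\sqrt{2\pi}}\ge\frac{\mathbb E\{Z_i\mid\mathcal F_i\}}{8\sqrt{\log(4ej)}}.$$
By (3), $Z_{i+1}\le Z_i-X_+$. Consequently,
$$\mathbb E\{Z_j\}\le8j\sigma\rho^j,\qquad \rho\stackrel{\rm def}{=}1-\frac1{8\sqrt{\log(4ej)}}.$$
Take $\eta=\rho^{j/3}$. Lemma 3 and Markov's inequality give
$$\mathbb P\{Z_j\ge w\}\le\mathbb P\{w<\eta^2\sigma\}+\mathbb P\{Z_j\ge\eta^2\sigma\}\le14j\rho^{j/3}.$$

If $Z_j<w$, then at most one later probe is positive. Indeed, such a probe raises the level by at least $w$, after which the remainder is zero. The probability that iterations $j+1,\ldots,2j$ all take place and yield at most one positive probe is at most $(j+1)2^{-j}$. Removing the conditioning, we obtain
$$\mathbb P\{T>3j\}\le14j\rho^{j/3}+(j+2)2^{-j}\le17j\rho^{j/3}.$$
Now use $1-x\le e^{-x}$. $\square$

## Location of the maximum: An identity

Let $S=\{t_1<\cdots<t_n\}$. Its *gaps* are the open intervals $(t_i,t_{i+1})$. Let $\tau$ be the first point of $S$ at which the maximum over $S$ is attained. Ties have probability zero, except between the times $0$ and $1$ for $B_0$.

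Let $D$ be the number of gaps in which the continuous path reaches the level of its maximum over $S$. The law of $D$ depends on $S$, but one exponential moment does not.

THEOREM 3. *For Brownian motion and every $n$-point set $S\subseteq[0,1]$,*
$$\mathbb E\{2^D\}=n.$$
*For every bridge $B_r$, we have $\mathbb E\{2^D\}\le4n$.*

PROOF. Fix $i$, and put $W_i(t)=B(t)-B(t_i)$. Read forward and backward from $t_i$, this process consists of two independent Brownian motions. Given $|W_i|$, the signs of its excursions, including the unfinished ones, are independent and fair (see Revuz and Yor, 1991, chapter XII).

Let $D_i$ be the number of gaps in which $W_i$ vanishes. This is a function of $|W_i|$, and the gaps adjacent to $t_i$ are almost surely among those counted. These $D_i$ gaps cut $S$ into $D_i+1$ runs of consecutive points, one of which is $\{t_i\}$. The other $D_i$ runs lie in $D_i$ distinct excursions, and $\tau=t_i$ if and only if all these excursions are negative. Thus,
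$$\mathbb P\{\tau=t_i\mid |W_i|\}=2^{-D_i}.$$
On the event $\tau=t_i$, we have $D=D_i$. Therefore $\mathbb E\{2^D\mathbb 1_{[\tau=t_i]}\}=1$. Summing over $i$ proves the identity.

For $B_r$, define $W_i$ in the same way, and condition on $B_r(t_i)$ as well. By Lemma 1(a) and symmetry, the parts of $W_i$ between $t_i$ and its outermost zeros are standard bridges. Their excursions again have independent fair signs given $|W_i|$. At least $D_i-2$ runs lie in distinct excursions of this kind, since only the outermost run on each side can fail to do so. Hence $\mathbb E\{2^D\mathbb 1_{[\tau=t_i]}\}\le4$. $\square$

For Brownian motion, the inequalities of Jensen and Markov yield
$$\mathbb E\{D\}\le\log_2n,\qquad \mathbb P\{D\ge\log_2n+x\}\le2^{-x}.$$

## Location of the maximum: The algorithm

Inspecting the grid near the continuous extreme is a familiar idea for equally spaced times (Asmussen, Glynn and Pitman, 1995; Calvin, 2001). Theorem 3 permits its analysis for arbitrary times.

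A *block* is an interval $[u,v]$, with $u<v$ in $S$, at whose ends the path is known. Its *key* is the maximum of the continuous path on it. The *record* is the largest value generated so far at a point of $S$.

```
Algorithm SETLOCATION
Generate the path at t_1 = min S and t_n = max S.
If t_1 < t_n, create the block [t_1,t_n] and generate its key by (1).
While some key exceeds the record:
    Remove the block [u,v] with the largest key m.
    (a) Generate the location X of m, and query X⁻ and X⁺.
    (b) Generate the path at X⁻ and X⁺, where not yet known.
    (c) Create the blocks [u,X⁻] and [X⁺,v], omitting single points,
        and generate their keys.
Return the record and its (first) location.
```

We refer to (a)–(c) as *splitting* a block. Each part takes constant time by known methods. Let $a,b$ be the values at $u,v$, and put $\ell=v-u$, $\alpha=(m-a)/\sqrt\ell$ and $\beta=(m-b)/\sqrt\ell$.

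In (a), the density of $X$ is proportional to $h_{m-a}(x-u)h_{m-b}(v-x)$. Hence $V=(X-u)/(v-X)$ has density proportional to
$$\left(x^{-3/2}+x^{-1/2}\right)\exp\left(-\frac{\alpha^2}{2x}-\frac{\beta^2x}{2}\right),\qquad x>0.$$
With probability $\beta/(\alpha+\beta)$, $V$ is inverse Gaussian with mean $\alpha/\beta$ and shape $\alpha^2$. Otherwise, $1/V$ is inverse Gaussian with mean $\beta/\alpha$ and shape $\beta^2$ (see Beskos, Papaspiliopoulos and Roberts, 2006). Inverse Gaussian variates can be generated without a loop (Michael, Schucany and Haas, 1976).

In (b), the distances below $m$ on the two sides of $X$ form independent Brownian meanders with given endpoints (Williams, 1974). After scaling, we use the fact that a meander on $[0,1]$ with endpoint $c$ is distributed at time $t$ as
$$\sqrt{\left(ct+\sqrt{t(1-t)}\,N\right)^2+2Et(1-t)}$$
(see Devroye, 2010).

In (c), the path on a new block of length $\ell'$ with end values $a',b'$ is a Brownian bridge conditioned to stay below $m$. Its key is given by (1), with $E$ conditioned to be less than $2(m-a')(m-b')/\ell'$. This truncated exponential is generated by inversion.

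THEOREM 4. *For every $n$-point set,* SETLOCATION *generates the maximum over $S$ and its location exactly, using at most $2+D$ queries. The expected number of queries is at most $2+\log_2n$ for $B$, and at most $4+\log_2n$ for $B_r$. A variant runs in expected time $O(1+\log n)$, uniformly over $S$ and $r$.*

PROOF. Given all that has been generated, the paths on the current blocks are independent bridges, each conditioned on its maximum. Splitting preserves this property, so the algorithm observes a single path with the correct law.

Every point of $S$ has either been evaluated or lies in a current block. Upon halting, the record is therefore the maximum over $S$. For the same reason, a largest key that exceeds the record is at least the maximum over $S$. The gap $(X^-,X^+)$ found in that iteration is thus counted by $D$, and it belongs to no later block. There are at most $D$ iterations, and the query bounds follow from Theorem 3.

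For the variant, note that all potential blocks form a binary tree, with one node per gap, in which keys decrease away from the root. Children can be generated on demand in constant time, and stored. The $k$ largest keys in such a tree can be selected in time $O(k)$ (Frederickson, 1993).

For $k=1,2,4,\ldots$, select these $k$ nodes and split any that have not yet been split. Stop when the tree is exhausted or the smallest selected key is at most the record. At that time, every gap either has both ends evaluated or stays at or below the record, so the answer is correct. The stopping condition holds as soon as $k>D$. The time is $O(1+D)$. $\square$

## Location of the maximum: A lower bound

We now give the algorithm more power. It knows $n$, and its computations are free. An *access* is either a neighbor query that also reveals the ranks of the two neighbors, or a reading of $t_i$ for a chosen rank $i$.

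THEOREM 5. *Fix $0\le\delta<1$, and let $n=3^k$. Suppose that for every $n$-point set $S\subseteq[0,1]$, the output of a randomized algorithm is within total variation distance $\delta$ of the location $\tau$ of $M(S)$. Then, for some such $S$, its expected number of accesses is at least*
$$\frac{1-\delta-o(1)}{672}\,\log_3n\qquad(k\to\infty).$$

PROOF. We construct a tree of nested clusters in which $\tau$ favors certain branches, and then show that these branches can only be discovered a few at a time.

*The sets.* Consider the complete ternary tree whose nodes are the words $\omega$ over $\{0,1,2\}$ of length $|\omega|\le k$. Give each internal node a label $\xi_\omega=\pm1$. For $0<\epsilon\le1/5$, place the root at $0$, and set
$$x(\omega0)=x(\omega),\qquad x(\omega1)=x(\omega)+\left(\tfrac12+\tfrac{\xi_\omega}4\right)(1-\epsilon)\epsilon^{|\omega|},\qquad x(\omega2)=x(\omega)+(1-\epsilon)\epsilon^{|\omega|}.$$
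Let $S$ consist of the positions of the leaves. The extreme leaves below $\omega$ are at $x(\omega)$ and $x(\omega)+\epsilon^{|\omega|}-\epsilon^k$. The leaves are therefore in lexicographic order, whatever the labels.

The steps from $\omega$ to $\omega0$, $\omega1$, $\omega2$ receive the *scores* $\xi_\omega$, $0$, $-\xi_\omega$. The *gain* of a node $\omega$ is the total score along its path from the root, minus $|\omega|/24$.

*The output has a large gain.* Let $\Delta_\omega,\Delta'_\omega$ be the increments of $B$ over the two gaps that separate the three subtrees of $\omega$. All these increments are independent.

Fix $k$ and let $\epsilon\downarrow0$. After division by $\epsilon^{|\omega|/2}$, the two increments have limiting variances $1/2+\xi_\omega/4$ and $1/2-\xi_\omega/4$. On the same scale, differences between values in any one of the three subtrees tend to zero. With probability tending to one, the path to $\tau$ thus leaves each of its nodes $\omega$ in the direction of the largest of $0$, $\Delta_\omega$ and $\Delta_\omega+\Delta'_\omega$.

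Two centered jointly normal variables with correlation $c$ are both negative with probability $1/4+\arcsin(c)/(2\pi)$. Apply this with $c=\sqrt3/2$, $0$ and $1/2$. In the limit, the scores along the path to $\tau$ are independent, and equal $1$, $0$, $-1$ with probabilities $5/12$, $1/4$, $1/3$. Their mean is $1/12$.

Choose $\epsilon$ so that, for each of the finitely many labelings, the law of the scores is within $1/k$ of this limit in total variation. By the law of large numbers, for every labeling,
$$\mathbb P\left\{\text{the output is a leaf of gain at least }(1-o(1))k/24\right\}\ge1-\delta-o(1).\tag{6}$$

*Gain is found slowly.* Now let the labels be independent and fair. Represent each access by at most two *descents*, from the root to the leaves that it returns. Reveal all labels along these descents. They determine the answer. Add one last neighbor query at the output.

Let $G\ge0$ be the largest gain among the root and the nodes visited so far. We claim that each descent increases $G$ by at most $14$ in conditional expectation.

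When a rank is read, the direction of each step is known before the label at its starting node is seen. Call such steps *forced*. In a descent to $t^+$, the step from $\omega$ is forced to $\omega0$ if $t$ is at most the last leaf below $\omega0$. It is forced to $\omega2$ if $t\ge x(\omega2)$. Both conditions depend only on labels above $\omega$.

In the remaining case, call the step unforced. Once $\xi_\omega$ is seen, it goes either to $\omega1$, with score zero, or to $\omega2$. If it goes to $\omega2$, then $t<x(\omega2)$, and all later steps are forced to the left. So at most one unforced step in the descent has a nonzero score. Descents to $t^-$ are symmetric.

Consider the last node of the descent that was visited before, or the root in the case of the first descent. Its gain is at most $G$, and the step out of it scores at most one. All later labels are fresh.

Let $\Sigma_i$ be the total score of the forced steps among the next $i$ steps. Given the past, each increment of $\Sigma_i$ is either zero or a fair sign. Since $\cosh(1/12)\le e^{1/288}$, the sequence $\exp(\Sigma_i/12-i/288)$ is a supermartingale. The maximal inequality gives
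$$\mathbb P\left\{\max_i\,(\Sigma_i-i/24)\ge x\right\}\le e^{-x/12},\qquad x\geq 0.$$
The expected increase of $G$ is thus at most $1+1+12=14$, as claimed.

Let $q$ be the expected number of accesses, averaged over the labels. Whether another descent takes place is determined by the past. Summing over descents shows that the final value of $G$ has mean at most $28(q+1)$. By (6), this mean is at least $(1-\delta-o(1))k/24$. This proves the bound on average over the labelings, and hence for at least one of them. $\square$

## Notes on examples and on the model

THE ONE-SIDED KOLMOGOROV-SMIRNOV LAW. Let $F_n$ be the empirical distribution function of an i.i.d. sample from an arbitrary distribution function $F$. By Donsker's theorem, $\sup_x\sqrt n\,(F_n(x)-F(x))$ converges in law to $M_0(S)$, where $S$ is the closure of the range of $F$. A neighbor query at $t\in(0,1)$ is answered from $F(x-)$ and $F(x)$, where $x$ is the $t$-quantile. SETMAX thus generates this limit law with an expected number of such evaluations that is bounded over all $F$.

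SORTED ARRAYS. If $S$ is available only as a sorted array, then each neighbor query is a binary search, and SETMAX takes expected time $O(\log n)$. Without preprocessing, this order is optimal for $M(S)$.

To see this, fix $1<i<n$. Put $t_j=(j-1)\epsilon$ for $j<i$, put $t_j=1-(n-j)\epsilon$ for $j>i$, and let $t_i$ be $1/4$ or $3/4$. As $\epsilon\downarrow0$, $\mathbb P\{M(S)\le\epsilon^{1/4}\}$ tends to $1/3$ or $5/12$, respectively. For small $\epsilon$, an exact algorithm must therefore read $t_i$ with probability at least $1/13$.

Any other reading tells only on which side $i$ lies. For a fixed random input, at most $\sqrt n$ values of $i$ can be found within $\frac12\log_2n$ readings. Averaging over $i$ gives an $\Omega(\log n)$ lower bound.

EXTENSIONS. Our proofs use the fact that a Brownian bridge cut at a level does not remember that level. This fails for the Brownian meander and for the reflected bridge. We leave open whether their maxima over an arbitrary closed set admit uniformly fast generators. The reflected bridge would give the two-sided Kolmogorov-Smirnov law for every $F$.

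## Appendix

PROOF OF LEMMA 1. In (a), the density and the bridge property follow from the strong Markov property at the first passage time. The substitution $x=y\sqrt{1/f-1/\ell}$ has
$$\left|\frac{dx}{df}\right|=\frac{y\sqrt\ell}{2f^{3/2}\sqrt{\ell-f}},$$
and turns the density into $2p_1(x)$, $x>0$. This gives the formula for $f$.

In (b), the first visit has defective density $h_y(f)p_{\ell-f}(y)/p_\ell(0)$. After it, the path is a bridge from $y$ to $0$. Applying (a) to the time reversal of that bridge gives the joint density and the bridge property.

Put $g=f+f'$, $\theta=(f-f')/g$ and $Q=4y^2/g$. The density of $(g,\theta)$ is
$$\frac{2y^2}{\pi g^2(1-\theta^2)^{3/2}}\sqrt{\frac{\ell}{\ell-g}}\,\exp\left(-\frac{Q}{2(1-\theta^2)}\right),\qquad 0<g<\ell,\ |\theta|<1.$$
Let $x=\sqrt{Q-4y^2/\ell}$ and $x'=\theta\sqrt{Q/(1-\theta^2)}$. This change of variables is triangular, with Jacobian
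$$\left|\frac{\partial x}{\partial g}\,\frac{\partial x'}{\partial\theta}\right|=\frac{y\sqrt\ell}{g^{3/2}\sqrt{\ell-g}}\times\frac{2y}{\sqrt g\,(1-\theta^2)^{3/2}}.$$
Moreover, $Q/(1-\theta^2)=4y^2/\ell+x^2+x'^2$. The density of $(x,x')$ is therefore
$$e^{-2y^2/\ell}\times\frac1\pi e^{-(x^2+x'^2)/2},\qquad x>0,\ x'\in\mathbb R.$$
This is $e^{-2y^2/\ell}$ times the density of $(|N|,N')$, which proves (2). $\square$

PROOF OF LEMMA 2. Translate an interval of the list to $(0,\ell)$. Let $s$ be its center, and put $d=\min(s,\ell-s)$. The points of $S$ in the interval lie in $(0,d]\cup[\ell-d,\ell)$. Its squared scale is $d(1-d/\ell)\ge d/2$, so $d\le2\sigma^2$.

Represent the bridge as
$$W(t)=(1-t/\ell)\,B\!\left(\frac{t}{1-t/\ell}\right).$$
For $t\le d$, the argument of $B$ is at most $2d\le4\sigma^2$. Hence, for $x>0$,
$$\mathbb P\left\{\max_{0\le t\le d}W(t)>x\right\}\le\mathbb P\{2\sigma|N|>x\}\le e^{-x^2/(8\sigma^2)}.$$
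The same holds at the other end. By the union bound,
$$\mathbb E\{Z^2\}\le\int_0^\infty\min\left(1,2ke^{-x/(8\sigma^2)}\right)dx=8\sigma^2\log(2ek).$$
Conclude by the Cauchy-Schwarz inequality. $\square$

PROOF OF LEMMA 3. We first bound the mean of $AY^2=\sum_iY^2/f_i$. By Lemma 1(a), the probed interval contributes
$$\frac{Y^2}{s-u}+\frac{Y^2}{v-s}+N^2+N'^2=\frac{Y^2}{\sigma^2}+N^2+N'^2,$$
which has mean $3$.

Given $Y=y$, another interval of length $\ell$ exceeds $y$ with probability $e^{-\lambda}$, where $\lambda=2y^2/\ell$. By (2), it then contributes
$$\frac{Q}{1-\theta^2}=2\lambda+N^2+N'^2.$$
Its mean contribution is $2(1+\lambda)e^{-\lambda}\le2$. Thus $\mathbb E\{AY^2\}\le2k+1\le3k$.

Since $y_1\le Y$, the event $w<\eta Y$ implies $y_2<(1+\eta)Y$. This in turn implies $E<\frac32\eta AY^2$, where $E$ is the exponential variable of step 2. As $E$ is independent of $(A,Y)$,
$$\mathbb P\{w<\eta Y\}\le\tfrac32\eta\,\mathbb E\{AY^2\}\le\tfrac92k\eta.$$
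Also, $\mathbb P\{Y<\eta\sigma\}=\mathbb P\{|N|<\eta\}\le\eta$. If $w<\eta^2\sigma$, then one of these two events occurs, and their total probability is at most $6k\eta$. $\square$
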